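# Optimally Conditioned Acyclicity: Learning DAGs via Fractional Feedback Arc Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for learning directed acyclic graphs (DAGs) rest on a differentiable function that vanishes exactly on DAGs. Bello, Aragam and Ravikumar (2022) gave a log-determinant (log-det) function whose zeros and stationary points, on a domain described by M-matrices, are exactly the DAGs. This guarantee is qualitative: on a cycle with fixed weights, both the value and the gradient can be exponentially small in the length of the cycle.

In this work, we construct an acyclicity function for which both statements hold quantitatively, on all real $d\times d$ matrices. The function (1) dominates the squared distance to the set of DAGs; (2) satisfies the Polyak–Łojasiewicz inequality $\|\nabla h\|^2\ge 4h$, whatever the dimension, the weights and the cycle lengths; and (3) has a Lipschitz gradient, computable to high accuracy in time $d^{2+o(1)}$. Its condition number is $2d-1$, and we prove that this is **exactly** the minimum over all acyclicity functions. Finally, we show that for the least-squares and logistic scores its square root is an exact penalty: past an explicit threshold, every stationary point is a DAG.

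## 1 Introduction

Score-based structure learning seeks the DAG that best fits the data. Zheng et al. [1] turned this search into a continuous problem by writing acyclicity of a weighted adjacency matrix $W\in\mathbb R^{d\times d}$ as one differentiable equation $h(W)=0$. Bello et al. [2] proposed

$$h^s_{\rm ldet}(W)=-\log\det(sI-W\circ W)+d\log s,$$

defined where the spectral radius of the Hadamard square $W\circ W$ is below $s$. Their main theorem says that, on this domain, (i) $h^s_{\rm ldet}\ge0$, with equality exactly at DAGs, and (ii) $\nabla h^s_{\rm ldet}$ vanishes exactly at DAGs.

An optimizer needs more: a *small* value or gradient should mean that $W$ is *close* to a DAG. On a cycle of 20 edges of weight $1/2$, however, $h^{1}_{\rm ldet}$ is below $10^{-12}$. Wu et al. [3] showed that this kind of degeneracy is general. Along a cycle of $k$ edges of weight $t$, every nonnegative exact function of class $C^{2k}$ is $O(t^{2k})$ as $t\to0$.

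The usual analysis of first-order methods requires only a Lipschitz gradient. We show that the degeneracy disappears in this class, and we find an optimally conditioned member of it.

**Contributions.**

1. We introduce an acyclicity function $h_{\rm fas}$ based on fractional feedback arc sets. Theorem 1 removes the domain restriction of [2] and strengthens its two conclusions to
$$\operatorname{dist}(W,\mathsf{DAGs})^2\le h_{\rm fas}(W)\le\tfrac14\|\nabla h_{\rm fas}(W)\|^2 .$$
2. We determine exactly which curvature bounds and Polyak–Łojasiewicz (PL) constants an acyclicity function can have (Theorem 2). The least condition number is $2d-1$. If edges are restricted to a candidate graph whose longest cycle has length $c$, it is $2c-1$. Our function attains these values.
3. We show that $h_{\rm fas}$ and its gradient can be evaluated in time almost linear in the number of candidate edges (Theorem 3).
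4. In Section 4, we give acyclicity guarantees at finite points of the central path, for all stationary points. The guarantee in [2] concerns the limit of the path.

### 1.1 Related work

Most acyclicity functions are traces of power series in $W\circ W$. Examples are the exponential [1], polynomials [4, 5], the log-det [2], the analytic family of Zhang et al. [6], and series with learned coefficients [7]. These are all subject to the barrier of [3], and none satisfies a PL inequality (Corollary 2). Other proposals use the spectral radius [8], absolute values [5, 9], normalization [9–11], or a restriction to nonnegative weights [12]. To our knowledge, none has been shown to combine a PL inequality with a Lipschitz gradient, and the optimal condition number was not known.

Several ingredients of our construction come from elsewhere.

- Fractional feedback arc sets are classical [13, 14]. Minimizing a convex energy over edge lengths that make every cycle long is the idea behind loop modulus [15].
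- With a linear cost in place of our function $\psi$, the program defining $h_{\rm fas}$ is the *agony* of a network [16]. Tatti [17] computes weighted and convex versions of agony by minimum-cost circulation.
- Node potentials enter DAG learning, as a parametrization, in [18, 19].
- The convexity of a minimum of quadratic-over-linear terms is a standard tool in structured sparsity [20].
- Our lower bound uses the end-point map of gradient flow. This goes back to Łojasiewicz [21] and is central to the study of smooth PL functions in [22].

What is new here is the choice of cost, the resulting gradient inequality, and the matching lower bound.

**Remark 1.** The minimizers of a $C^2$ PL function form a manifold, which the DAGs do not. Rebjock and Boumal [23] prove this, and they note that a $C^1$ PL function can vanish on two crossing lines. That is the two-node case of our problem, without optimal constants. In general the DAGs form a union of $d!$ subspaces, and the difficulty is to control both the conditioning and the cost of evaluation.

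## 2 Notation and background

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $x_+=\max(x,0)$. Scalar functions act on matrices entrywise.

Fix a set $E\subseteq[d]\times[d]$ of $m$ candidate edges, with no isolated nodes. Let $\mathbb R^E$ be the space of matrices supported on $E$. A *cycle* is the edge set of a simple directed cycle in $E$, where loops count as cycles. Let $c\ge2$ be the length of a longest cycle. Without prior knowledge, $E$ consists of all pairs, with or without the diagonal, and **$c=d$**.

A matrix is a DAG if its support contains no cycle. A *feedback arc set* is a subset of $E$ that meets every cycle. The distance from $W$ to the set of DAGs therefore satisfies

$$\operatorname{dist}(W)^2=\min\Big\{\sum_{e\in F}W_e^2 : F\text{ is a feedback arc set}\Big\}.\tag{1}$$

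Computing (1) is NP-hard.

An *acyclicity function* on an open convex subset of $\mathbb R^E$ is a differentiable $g\ge0$ whose zeros are exactly the DAGs in that subset. It is *$\alpha$-PL* [24] if $\|\nabla g\|^2\ge2\alpha g$. It has *curvature in $[-L_-,L_+]$* if, for all $V$ and $W$,

$$-\tfrac{L_-}{2}\|V-W\|^2\le g(V)-g(W)-\langle\nabla g(W),V-W\rangle\le\tfrac{L_+}{2}\|V-W\|^2.\tag{2}$$

An $L$-Lipschitz gradient gives (2) with $L_\pm=L$. Conversely, (2) makes $\nabla g$ Lipschitz with constant $\max(L_-,L_+)$, because the Hessians of the mollifications of $g$ have eigenvalues in $[-L_-,L_+]$. The *condition number* is $L/\alpha$. It governs the standard linear rate of gradient descent.

## 3 An optimal characterization of acyclicity via fractional feedback arc sets

Formula (1) chooses one edge from every cycle and pays for it. The choice jumps as $W$ varies, so $\operatorname{dist}^2$ is not differentiable. We instead let the edges of a cycle share the payment.

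**Definition 1 (Covers).** The set of *covers* is

$$\mathcal R=\Big\{R\in[0,c]^E:\ \sum_{e\in C}R_e\ge|C|\ \text{ for every cycle } C\Big\}.$$

This set is compact and convex. Beyond that, Theorem 1 uses only the following properties. Here $\operatorname{clip}(x)=\min(x_+,c)$.

**Lemma 1.** *Let $R\in\mathcal R$. Then:*

*(i) $\{e:R_e\ge1\}$ is a feedback arc set.*

*(ii) $c\mathbf 1_F\in\mathcal R$ for every feedback arc set $F$.*

*(iii) $\operatorname{clip}(R+\tau(R-\mathbf 1_E))\in\mathcal R$ for every $\tau\ge0$.*

It remains to choose the cost of a share. For a parameter $\kappa>c-1$, let

$$\psi(r)=\frac{\kappa r}{\kappa+1-r}\quad(0\le r<\kappa+1),\qquad U=\psi(c)=\frac{\kappa c}{\kappa+1-c}.$$

The function $\psi$ is increasing and convex, with $\psi(0)=0$ and $\psi(1)=1$. Our *default* is $\kappa=2c-1$, for which $U=2c-1$ as well.

**Theorem 1 (Feedback arc set characterization).** *Let $\kappa>c-1$ and define $h^\kappa_{\rm fas}:\mathbb R^E\to\mathbb R$ by*

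$$h^\kappa_{\rm fas}(W)=\min_{R\in\mathcal R}\ \sum_{e\in E}\psi(R_e)\,W_e^2.\tag{3}$$

*Then $h=h^\kappa_{\rm fas}$ is continuously differentiable, and the following hold on all of $\mathbb R^E$.*

*(i) $\operatorname{dist}(W)^2\le h(W)\le U\operatorname{dist}(W)^2$. In particular, $h(W)=0$ if and only if $W$ is a DAG.*

*(ii) $\nabla h(W)=2\,\psi(R)\circ W$ for every minimizer $R$ in (3), and*

$$\|\nabla h(W)\|^2\ge4\,h(W).$$

*In particular, $\nabla h(W)=0$ if and only if $W$ is a DAG.*

*(iii) $h$ has curvature in $[-2\kappa,2U]$. For the default $\kappa$, its gradient is $2(2c-1)$-Lipschitz.*

From now on $h$ denotes $h^\kappa_{\rm fas}$. All proofs are in Appendix A.

### 3.1 Properties of $h^\kappa_{\rm fas}(W)$

The log-det gradient shrinks every edge that lies on a cycle [2, Lemma 2]. The gradient of $h$ acts on a subset of those edges, which is large enough to break all cycles and has controlled total weight. Let $\widehat W$ be obtained from $W$ by setting to zero every entry at which $\nabla h(W)$ is nonzero.

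**Lemma 2.** *If $[\nabla h(W)]_e\neq0$, then this entry has the sign of $W_e$, and $e$ lies on a cycle in the support of $W$. Moreover, $\widehat W$ is a DAG and*

$$\|W-\widehat W\|\le\tfrac12\|\nabla h(W)\|.$$

This gives a rounding rule with no threshold to tune. Next, the invexity statement of [2] becomes a global linear rate.

**Corollary 1.** *For the default $\kappa$ and any $W_0$, the iteration $W_{t+1}=W_t-\nabla h(W_t)/(4c-2)$ satisfies*

$$\operatorname{dist}(W_t)^2\le h(W_t)\le\Big(1-\frac1{2c-1}\Big)^t h(W_0).$$

The two bounds in Theorem 1(i) differ by the factor $U$. A variant has polylogarithmic distortion and the same condition number, at a higher cost of evaluation.

**Proposition 1.** *Let $\bar h$ be defined by (3), with the default $\kappa$ and with $|C|$ replaced by $c$ in Definition 1. Then Theorem 1 holds for $\bar h$, and*

$$\frac{\operatorname{dist}(W)^2}{O(\log d\,\log\log d)}\le\frac{\bar h(W)}{2c-1}\le\operatorname{dist}(W)^2.$$

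*The value $\bar h(W)$ can be computed to any prescribed number of bits in polynomial time.*

**Remark 2 (Nonlinear models).** In the neural network models of [25], $W_e=\|\theta_e\|$ for disjoint blocks $\theta_e$ of first-layer weights. The proof of Theorem 1 is unchanged when each entry is a vector. The theorem therefore holds in these parameters, with the same constants.

### 3.2 Why $h_{\rm fas}$ improves on existing acyclicity regularizers

**Argument (i). Long cycles are not attenuated.** Let $W$ be a single cycle of $k\ge 2$ edges with weights $\pm t$, where $t>0$. By Jensen's inequality, $R=\mathbf 1_E$ is optimal in (3). Also $\det(I-W\circ W)=1-t^{2k}$. This gives the following exact comparison.

| | $h^{1}_{\rm ldet}$ | $h_{\rm fas}$ |
|---|---|---|
| Defined for | $t<1$ | all $t$ |
| Value | $-\log(1-t^{2k})$ | $kt^2$ |
| Gradient magnitude on each cycle edge | $2t^{2k-1}/(1-t^{2k})$ | $2t$ |
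| Value at $k=20$, $t=1/2$ | $\approx 9\times10^{-13}$ | $5$ |
| Gradient magnitude there | $\approx 4\times10^{-12}$ | $1$ |

**Argument (ii). No acyclicity function is better conditioned.** The next theorem assumes no symmetry, homogeneity or computability. It also covers functions defined only near the origin.

**Theorem 2 (Optimality).** *For $\alpha,L_-,L_+>0$, the following are equivalent.*

*(a) On some open ball centered at $0$ there is an $\alpha$-PL acyclicity function with curvature in $[-L_-,L_+]$.*

*(b) There is such a function on all of $\mathbb R^E$.*

*(c)* $\displaystyle\ \frac{c}{L_+}+\frac{c-1}{L_-}\le\frac1\alpha.$

*When (c) holds, one can take $\frac\alpha2h^\kappa_{\rm fas}$ with $\kappa=L_-/\alpha$. In particular, the least condition number of an acyclicity function is exactly $2c-1$, which is $2d-1$ for unrestricted graphs.*

The order of differentiability cannot be raised either. The following is an instance of the phenomena in [3, 23], and we include its short proof for completeness.

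**Corollary 2.** *No $C^2$ acyclicity function satisfies a PL inequality in a neighborhood of $0$. In particular, $h^s_{\rm ldet}$ has infinite condition number for every $s$.*

**Argument (iii). Evaluation takes almost-linear time.** Although $\mathcal R$ can have exponentially many constraints, (3) is the dual of a flow problem. Since $h(aW)=a^2h(W)$, fixed-point inputs can be scaled to integers.

**Theorem 3 (Evaluation).** *Take the default $\kappa$. Given $c$, an integer $b\ge1$, and $W\in\mathbb Z^E$ with all $|W_e|\le2^b$, a deterministic algorithm finds in time $m^{1+o(1)}b^{O(1)}$ a cover $R$ such that*

$$\sum_e\psi(R_e)W_e^2\le(1+2^{-b})\,h(W),\qquad\|2\psi(R)\circ W-\nabla h(W)\|\le2^{-b}\|\nabla h(W)\|.$$

For dense matrices and polylogarithmic precision, this is $d^{2+o(1)}$. The matrix factorization used in [2] takes $O(d^3)$ operations.

## 4 Optimization

Consider minimizing $Q_\beta(W)=Q(W)+\beta\|W\|_1$ over DAGs, where $Q$ is a score and $\beta\ge0$. The central path of [2] minimizes $\mu Q_\beta+h^s_{\rm ldet}$ for decreasing $\mu>0$, and is guaranteed to reach a DAG in the limit $\mu\to0$. Replacing the regularizer by $h$ or $\sqrt h$ gives guarantees at positive $\mu$.

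We treat two kinds of scores, each with a constant $\Lambda$:

- A $C^1$ score with $\|\nabla Q\|\le\Lambda$ everywhere, such as the logistic loss.
- The least-squares score $Q(W)=\frac1{2n}\|\mathbf X-\mathbf XW\|^2$. Here $\Sigma=\mathbf X^\top\mathbf X/n$ and $\Lambda=(\lambda_{\max}(\Sigma)\operatorname{Tr}\Sigma)^{1/2}$.

The function $\sqrt h$ is a minimum of $\sqrt U$-Lipschitz seminorms, so it is Lipschitz. Stationarity below is in the sense of Clarke.

**Lemma 3.** *For either kind of score:*

*(i) Every stationary point $W$ of $\mu Q_\beta+h$ lies within $\mu\Lambda/2$ of the DAG $\widehat W$.*

*(ii) If $\mu\Lambda<1$, every stationary point of $\mu Q_\beta+\sqrt h$ is a DAG.*

### 4.1 Practical considerations

1. Any initial point is allowed, and no step can leave the domain.
2. Finding a longest cycle in a general candidate graph is hard. Any integer upper bound $c\le d$ can be used in the construction. Only the lower bound in Theorem 2 needs a cycle of length exactly $c$.
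3. The descent inequality uses only the upper curvature $2U$, and $U$ decreases to $c$ as $\kappa\to\infty$. A large $\kappa$ therefore permits steps almost twice as long when $c$ is large.

## 5 Final Remarks

Our results are theoretical, and we report no experiments. Unlike the log-det function, $h_{\rm fas}$ is defined by a convex program. Theorem 3 relies on flow algorithms whose advantage is asymptotic, so practical speed remains to be tested.

The guarantees concern acyclicity and conditioning. They do not say that a stationary point minimizes the score globally, or that it recovers the data-generating graph.

## Appendix A. Detailed Proofs

Direct computation gives

$$\psi(r)+\kappa=\frac{\kappa(\kappa+1)}{\kappa+1-r},\qquad\psi(r)-1=\frac{(\kappa+1)(r-1)}{\kappa+1-r},\qquad\psi'(r)=\frac{\kappa(\kappa+1)}{(\kappa+1-r)^2}.\tag{4}$$

Consequently,

$$\psi(r)^2-\psi(r)=\psi'(r)\,r(r-1),\tag{5}$$

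$$(\psi(r)-1)(\psi(r)+\kappa)=(\kappa+1)\,\psi'(r)(r-1).\tag{6}$$

### A.1 Proof of Theorem 1

Fix $W$ and a minimizer $R$ in (3), which exists by compactness.

**Item (i).** We have $\psi(R_e)\ge1$ on the set $\{e:R_e\ge1\}$, which is a feedback arc set by Lemma 1(i). Thus (1) gives $h(W)\ge\operatorname{dist}(W)^2$. For the upper bound, take $F$ optimal in (1) and use the cover $c\mathbf 1_F$ from Lemma 1(ii).

**Differentiability and item (iii).** Let $G=2\psi(R)\circ W$. Using the same cover $R$ at $W+D$ gives, for every $D$,

$$h(W+D)\le\sum_e\psi(R_e)(W_e+D_e)^2\le h(W)+\langle G,D\rangle+U\|D\|^2.\tag{7}$$

By (4),

$$\varphi(V):=h(V)+\kappa\|V\|^2=\kappa(\kappa+1)\min_{R'\in\mathcal R}\sum_e\frac{V_e^2}{\kappa+1-R'_e}.$$

The denominators are positive because $c<\kappa+1$. The map $(v,y)\mapsto v^2/y$ is jointly convex for $y>0$, and $\mathcal R$ is convex. Hence $\varphi$ is convex.

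The inequality $\varphi(W+D)\ge2\varphi(W)-\varphi(W-D)$, together with (7) for $-D$, gives

$$h(W+D)\ge h(W)+\langle G,D\rangle-(U+2\kappa)\|D\|^2.$$

So $h$ is differentiable at $W$, with gradient $G$. The gradient inequality for the convex function $\varphi$ now reads

$$h(W+D)\ge h(W)+\langle G,D\rangle-\kappa\|D\|^2.$$

With (7), this proves item (iii), and therefore also continuity of the gradient.

**Item (ii).** The gradient formula was just proved. Let $S=\{e:R_e>0\}$. For small $\tau\ge0$, the cover in Lemma 1(iii) vanishes outside $S$. On $S$ it is at most $R_e+\tau(R_e-1)$, which lies in $(0,\kappa+1)$. Since $\psi$ is increasing,

$$h(W)\le\sum_{e\in S}W_e^2\,\psi\big(R_e+\tau(R_e-1)\big),$$

with equality at $\tau=0$. The right derivative at $0$ is therefore nonnegative:

$$\sum_{e\in S}W_e^2\,\psi'(R_e)(R_e-1)\ge0.\tag{8}$$

Using (5), the inequality $r(r-1)\ge r-1$, and (8), we obtain

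$$\tfrac14\|\nabla h(W)\|^2-h(W)=\sum_{e\in S}W_e^2\,\psi'(R_e)\,R_e(R_e-1)\ge0.$$

Hence a stationary point is a zero of $h$, and so a DAG. Conversely, a DAG minimizes $h$ and is stationary. ∎

### A.2 Proof of Theorem 2

**(c) implies (b).** Let $\kappa=L_-/\alpha$. Condition (c) forces $\kappa>c-1$. By definition of $U$, we have $c/U+(c-1)/\kappa=1$, so (c) also gives $U\le L_+/\alpha$. By Theorem 1, $\frac\alpha2h$ is $\alpha$-PL and has curvature in $[-\alpha\kappa,\alpha U]\subseteq[-L_-,L_+]$.

**(b) implies (a).** Restrict the function to a ball.

**(a) implies (c).** Multiply the function by $2/\alpha$ and call the result $g$. Put $A=L_+/\alpha$ and $B=L_-/\alpha$. Then $\nabla g$ is Lipschitz, $\|\nabla g\|^2\ge4g$, and

$$-B\|D\|^2\le g(W+D)-g(W)-\langle\nabla g(W),D\rangle\le A\|D\|^2.\tag{9}$$

Both $g$ and $\nabla g$ vanish at any DAG $V$ in the ball, so

$$g(W)\le A\|W-V\|^2.\tag{10}$$

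Choose $\eta>0$ such that $(2+\sqrt A)\eta$ is smaller than the radius of the ball. Fix a cycle $C$ of length $c$, and let $\Delta$ be the simplex of nonnegative matrices supported on $C$ whose entries sum to $\eta$. Every $W\in\Delta$ has $\|W\|\le\eta$.

*Step 1: gradient flow maps continuously to DAGs.* For $\|W\|\le\eta$, let $\dot W_t=-\nabla g(W_t)$ with $W_0=W$. The flow is constant at zeros of $g$. Elsewhere,

$$\frac{d}{dt}\sqrt{g(W_t)}=-\frac{\|\nabla g(W_t)\|^2}{2\sqrt{g(W_t)}}\le-\|\dot W_t\|.$$

So the length of the trajectory after time $t$ is at most $\sqrt{g(W_t)}$. The PL inequality and (10) with $V=0$ bound this by $e^{-2t}\sqrt A\,\eta$.

The trajectory therefore stays in a compact subset of the ball, exists for all time, and converges uniformly in $W$ to a limit $\Pi(W)$. Each map $W\mapsto W_t$ is continuous, so $\Pi$ is continuous. It takes values in the DAGs, fixes DAGs, and satisfies

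$$\|W-\Pi(W)\|^2\le g(W).\tag{11}$$

*Step 2: $g$ is large somewhere on $\Delta$.* Write $\Pi(W)_C$ for the restriction of $\Pi(W)$ to $C$. Suppose it is nonzero for every $W\in\Delta$. Then

$$W\longmapsto\eta\,\frac{|\Pi(W)_C|}{\|\Pi(W)_C\|_1}$$

is continuous on $\Delta$. It takes values in the relative boundary of $\Delta$, because a DAG misses at least one edge of $C$. It fixes that boundary pointwise, because the boundary consists of DAGs. This contradicts Brouwer's no-retraction theorem.

Hence $\Pi(W)_C=0$ for some $W\in\Delta$. For this $W$, (11) gives

$$g(W)\ge\|W\|^2>0.\tag{12}$$

*Step 3: $g$ is small everywhere on $\Delta$.* Let $W\in\Delta$ and $x\in[0,1]$. For $e\in C$, put

$$D^e=\frac{x}{c-1}\big(W-c\,W_e\mathbf 1_{\{e\}}\big).$$

Then

$$\sum_{e\in C}D^e=0,\qquad\frac1c\sum_{e\in C}\|D^e\|^2=\frac{x^2}{c-1}\|W\|^2.$$

The matrix $W+D^e$ is supported on $C$ and has norm at most $2\eta$. Its entry at $e$ is $(1-x)W_e$, and deleting that entry leaves a DAG. By (10), $g(W+D^e)\le A(1-x)^2W_e^2$.

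Now average the left inequality of (9) over $D=D^e$. The linear terms cancel, and we get

$$g(W)\le\Big(\frac Ac(1-x)^2+\frac B{c-1}x^2\Big)\|W\|^2.$$

The minimum of the bracket over $x\in[0,1]$ is $\big(c/A+(c-1)/B\big)^{-1}$. Comparing with (12) yields $c/A+(c-1)/B\le1$, which is (c).

Finally, for $L_+=L_-=L$, condition (c) reads $L/\alpha\ge2c-1$. ∎

### A.3 Proof of Theorem 3

We use two deterministic algorithms for networks with $N$ arcs and integer data of absolute value at most $M$.

- An exact minimum-cost flow can be found in time $N^{1+o(1)}\log^2M$ ([27], building on [26]).
- In the absence of negative cycles, single-source distances can be found in time $N\log^{O(1)}(NM)$ [28].

Step 1 below is the duality used for agony [16, 17]. Step 2 is in the spirit of [29, 30].

If $W$ is a DAG, return the cover equal to $0$ on its support and $c$ elsewhere. This is exact. Otherwise, integrality and Theorem 1 give $h(W)\ge1$ and $\|\nabla h(W)\|\ge2$, so additive errors of $2^{-b}$ suffice. Let $\gamma=2^{-a}$ for a positive integer $a$ chosen below.

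*Step 1: piecewise linear costs.* Suppose that

$$\phi_e(r)=\sum_k u_{e,k}(r-x_{e,k})_+,$$

where all $u_{e,k}$ and $x_{e,k}$ are nonnegative multiples of $\gamma$.

A matrix $R\in[0,c]^E$ is a cover exactly when the lengths $R_e-1$ create no negative cycle. This holds exactly when some $p\in\mathbb R^d$ satisfies $1+p_i-p_j\le R_{ij}$ on $E$. Minimizing $\sum_e\phi_e(R_e)$ over $\mathcal R$ thus amounts to solving

$$\min_p\sum_{e=(i,j)}\sum_k u_{e,k}(1+p_i-p_j-x_{e,k})_+\quad\text{subject to}\quad p_i-p_j\le c-1\ \text{ on }E,$$

and setting $R_{ij}=(1+p_i-p_j)_+$.

This linear program is dual to a minimum-cost circulation problem. For each $e=(i,j)$, the network has arcs $i\to j$ of capacity $u_{e,k}$ and cost $x_{e,k}-1$, and one uncapacitated arc $i\to j$ of cost $c-1$. Cycles made only of uncapacitated arcs have positive cost. By flow decomposition, we may therefore give these arcs capacity $1+\sum_{e,k}u_{e,k}$, and no optimal circulation saturates them. Loops and parallel arcs can be subdivided.

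Given an optimal circulation, add to its residual network a source joined to every node at cost zero. By complementary slackness, the negated distances from this source form an optimal $p$. They are multiples of $\gamma$. So, after scaling the data by $1/\gamma$, one call to each algorithm gives an exact minimizer $R\in\mathcal R\cap(\gamma\mathbb Z)^E$.

*Step 2: refinement.* Let $\Phi(R)=\sum_eW_e^2\psi(R_e)$, let $R^*$ minimize it over $\mathcal R$, and let $\delta(R)=\Phi(R)-h(W)$. For the default $\kappa$, on $[0,c]$ we have

$$0<\psi'\le4,\qquad\sigma\le\psi''\le8\sigma,\qquad\text{where }\ \sigma=\frac{2c-1}{2c^2}\in\Big[\frac1{2c},1\Big].$$

First-order optimality of $R^*$ then gives, for every $R\in\mathcal R$,

$$\frac\sigma2\sum_eW_e^2(R_e-R^*_e)^2\le\delta(R).\tag{13}$$

Given $R\in\mathcal R\cap(\gamma\mathbb Z)^E$, interpolate $W_e^2\psi$ linearly at $0$, $c$, $R_e$, and those points $R_e\pm2^k\gamma$, $k\ge0$, that lie in $[0,c]$. Round the slopes up to multiples of $\gamma$, keeping the value $0$ at $0$. The slopes remain nonnegative and nondecreasing, so the resulting function $\phi_e$ has the form required in Step 1.

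Every $r\in[0,c]$ lies in a piece of length at most $\max(\gamma,|r-R_e|)$. On a piece of length $l$, interpolation overestimates $\psi$ by at most $l^2\max\psi''/8\le\sigma l^2$. Therefore

$$0\le\phi_e(r)-W_e^2\psi(r)\le\sigma W_e^2\big(\gamma^2+(r-R_e)^2\big)+c\gamma.$$

Let $R^+$ be the output of Step 1 for these costs, and put $\xi=\gamma^2\|W\|^2+mc\gamma$. Compare $R^+$ with the cover $\frac34R+\frac14R^*$. Convexity of $\Phi$ and (13) give

$$\delta(R^+)\le\tfrac34\delta(R)+\frac\sigma{16}\sum_eW_e^2(R_e-R^*_e)^2+\xi\le\tfrac78\delta(R)+\xi.$$

*Step 3: accuracy and cost.* Start at $R=\mathbf 1_E$, where $\delta(R)\le\|W\|^2\le m4^b$. After $T$ rounds,

$$\delta(R)\le(7/8)^Tm4^b+8\xi.$$

Suitable $a,T=O(b+\log m)$ make this at most $4^{-b}/(256c)$. This gives the required accuracy for the value. For the gradient, (13) gives

$$\|2\psi(R)\circ W-\nabla h(W)\|^2\le64\sum_eW_e^2(R_e-R_e^*)^2\le256\,c\,\delta(R)\le4^{-b}.$$

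Each round uses a network with $O(m(b+\log m))$ arcs and data of $O(b+\log m)$ bits. The running time follows. ∎

### A.4 Proof of Lemma 1

**Item (i).** The mean of $R$ on any cycle is at least $1$, so some entry on that cycle is at least $1$.

**Item (ii).** Every cycle $C$ meets $F$, so its sum is at least $c\ge|C|$.

**Item (iii).** Let $R'=R+\tau(R-\mathbf 1_E)$ and fix a cycle $C$. Since $\sum_CR_e\ge|C|$, we have $\sum_CR'_e\ge\sum_CR_e$. If $R'_e\ge c$ for some $e\in C$, the clipped sum is at least $c$. Otherwise clipping decreases no entry on $C$, and the clipped sum is at least $\sum_CR_e$. In both cases the constraint for $C$ holds. ∎

### A.5 Proof of Lemma 2

Let $R$ be optimal in (3), and let $S=\{e:R_e>0\}$. By the gradient formula, $[\nabla h(W)]_e\ne0$ exactly when $e\in S$ and $W_e\neq0$. In that case the signs agree.

Suppose $W_e\ne0$ and $e$ lies on no cycle in the support of $W$. Change $R$ to $0$ at $e$, and to $c$ outside the support of $W$. The result is a cover, since every cycle either contains an edge of zero weight or is unaffected. The cost drops by $\psi(R_e)W_e^2$, so optimality forces $R_e=0$.

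The matrix $\widehat W$ vanishes on $S$, which is a feedback arc set by Lemma 1(i). So $\widehat W$ is a DAG. Finally, $\|W-\widehat W\|^2=\sum_{e\in S}W_e^2$, and (6) and (8) give

$$0\le\sum_{e\in S}W_e^2(\psi(R_e)-1)(\psi(R_e)+\kappa)=\tfrac14\|\nabla h(W)\|^2+(\kappa-1)h(W)-\kappa\|W-\widehat W\|^2.$$

Since $\kappa>1$ and $h\le\frac14\|\nabla h\|^2$, the bound follows. ∎

### A.6 Proof of Lemma 3

Both claims are immediate at a DAG, so let $W$ be a stationary point that is not a DAG. Then $h$ and $\sqrt h$ are $C^1$ near $W$, and

$$\mu\nabla Q(W)+\mu\beta Z+\omega\nabla h(W)=0\quad\text{for some }Z\in\partial\|W\|_1,\tag{14}$$

where $\omega=1$ in (i) and $\omega=1/(2\sqrt{h(W)})$ in (ii).

We claim that $\|\nabla Q(W)\|\le\Lambda$. Only the least-squares case needs proof. There, $\nabla Q(W)$ is the restriction of $\Sigma(W-I)$ to $E$. Both $\langle Z,W\rangle$ and $\langle\nabla h(W),W\rangle$ are nonnegative, so pairing (14) with $W$ gives $\langle\Sigma(W-I),W\rangle\le0$. With $Y=\Sigma^{1/2}(W-I)$, this says

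$$\|Y\|^2\le-\langle Y,\Sigma^{1/2}\rangle\le\|Y\|\sqrt{\operatorname{Tr}\Sigma}.$$

Hence $\|\nabla Q(W)\|\le\|\Sigma^{1/2}Y\|\le\Lambda$.

By Lemma 2, $\langle Z,\nabla h(W)\rangle\ge0$. Therefore

$$\omega\|\nabla h(W)\|\le\|\mu\beta Z+\omega\nabla h(W)\|\le\mu\Lambda.$$

In (i), Lemma 2 now gives the stated bound. In (ii), the left side is at least $1$ by Theorem 1(ii), which contradicts $\mu\Lambda<1$. ∎

### A.7 Proof of Proposition 1

The modified set of covers is compact and convex. The proof of Lemma 1 applies to it unchanged, and hence so does the proof of Theorem 1. This includes the upper bound on $\bar h$.

For the lower bound we use the following theorem [13, 14]. For nonnegative weights $w$ on a digraph with $d$ nodes, the minimum weight of a feedback arc set is at most $O(\log d\log\log d)$ times

$$\tau^*(w)=\min\Big\{\langle w,x\rangle:\ x\ge0,\ \sum_{e\in C}x_e\ge1\text{ for every cycle }C\Big\}.$$

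If $R$ is a modified cover, then $R/c$ is feasible for this program. Also $\psi(r)\ge(2c-1)r/(2c)$. Thus $\bar h(W)\ge\frac{2c-1}2\tau^*(W\circ W)$, and (1) completes the bound.

The modified constraints can be separated by finding a shortest cycle under the nonnegative lengths $R$. The ellipsoid method therefore solves the convex program in polynomial time. ∎

### A.8 Proof of Corollary 1

Apply (7) with $D=-\nabla h(W_t)/(2U)$ and $U=2c-1$, and then Theorem 1(ii). This gives

$$h(W_{t+1})\le h(W_t)-\frac{\|\nabla h(W_t)\|^2}{4U}\le\Big(1-\frac1U\Big)h(W_t).$$

Iterate, and use Theorem 1(i). ∎

### A.9 Proof of Corollary 2

Suppose $g$ is such a function, scaled so that $\|\nabla g\|^2\ge4g$. Its Hessian is bounded on a small ball, so (11) applies and gives $g\ge\operatorname{dist}^2$ near $0$.

Let $C$ be a cycle of length at least $2$. The Hessian of $g$ at the minimizer $0$ is positive semidefinite. Its diagonal entries indexed by $C$ vanish, since a single edge of $C$ is a DAG. Its whole block indexed by $C$ therefore vanishes, and $g(t\mathbf 1_C)=o(t^2)$. This contradicts $\operatorname{dist}(t\mathbf 1_C)^2=t^2$. ∎
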